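\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Av}{\operatorname{Av}}
\newcommand{\msign}{\operatorname{msign}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\fro}[1]{\lVert #1\rVert_F}
\newcommand{\nuc}[1]{\lVert #1\rVert_*}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newtheorem{assumption}{Assumption}

\title{A Short Analysis of Subspace Optimization with Residual Correction:\\
One Potential for Muon and Momentum SGD}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Projected Muon with residual correction (PMRC) runs Muon in a low-dimensional subspace and SGD in its orthogonal complement. \citet{yang2026} proved that $N$ iterations bring a mixed nuclear and Frobenius stationarity measure down to $O(N^{-1/4})$, for both fixed and periodically refreshed subspaces. Their proof bounds the momentum error by unrolling the trajectory. We give a shorter proof, which applies the descent inequality to the objective plus a \emph{proximal term} centered at the iterates that the momentum remembers. The resulting potential telescopes one step at a time, and a basis refresh can only decrease it. This yields the single-stage and multi-stage theorems together, under the original assumptions and with the original bounds up to absolute constants. The same lemma gives the rate of the momentum SGD counterpart, SMRC, without a virtual iterate, and shows that this rate does not require the boundary correction.
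\end{abstract}

\section{Introduction}
Optimizer states account for a large share of the memory used to train language models. GaLore \citep{zhao2024} shrinks them by storing them in a rank-$r$ subspace estimated from stochastic gradients. Noise can mislead this estimate, and the method may then fail to converge \citep{he2025}. One remedy is to add the discarded part of the gradient back to the update \citep{chen2025}. \citet{yang2026} analyze this residual correction for momentum SGD and for Muon \citep{jordan2024}, assuming only a smooth, lower bounded objective and unbiased gradients of bounded variance. Their guarantee for the Muon variant, PMRC, is our main subject.

The difficulty is that PMRC moves at two speeds. Its momentum remembers about $N^{1/2}$ iterates, while each residual step can have length of order $N^{-1/2}$. Adding up these lengths does not show that the remembered iterates are close to the current one, so a proof has to use the cancellation of the residual noise. The existing proof does so by estimating the displacement between every pair of iterates in a stage. We ask whether \emph{an inequality for a single step can capture the same cancellation}.

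\textbf{A one-step proof for PMRC.} Up to scale, the momentum is an average of past stochastic gradients with weights $\omega_{i,t}$. We use these weights to define
\begin{equation}\label{eq:phi}
\Phi_t(W)=F(W)+\frac{\mu}{2}\sum_i\omega_{i,t}\fro{W-W_i}^2,
\end{equation}
and apply the descent inequality to $\Phi_t$ in place of the objective $F$. The function $\Phi_t$ is smooth and is known before the $t$-th gradient is sampled, so the residual noise enters only through its variance, as in plain SGD. Old weights shrink at every step, and the resulting decrease of $\Phi_t$ pays for the staleness of the momentum. A refresh sets the old weights to zero, so it needs no separate argument. Theorem~\ref{thm:pmrc}, which contains Theorems~3 and~4 of \citet{yang2026}, follows in a few lines.

\textbf{The same proof for SMRC.} Our lemma holds for any update direction. Applied to subspace momentum SGD with residual correction (SMRC), it gives Theorem~\ref{thm:smrc}, which contains the rates in Theorems~1 and~2 of \citet{yang2026}. It also covers SMRC without the correction that they insert between stages.

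\section{Related Work}
We first place the two algorithms in context and then identify the sources of our argument.

\subsection{Subspace Optimization}
Updates in the orthogonal complement appear in Fira \citep{chen2025}, FRUGAL \citep{zmushko2025} and Subspace-Momentum \citep{nguyen2025}. More recently, DRAM \citep{bai2026} obtains a convergent low-rank Muon by adding random directions to the subspace, and \citet{prefira2026} analyzes a prescaled subspace method through a virtual iterate. These works treat other algorithms. The only earlier proof for PMRC that we know is the original one.

\textbf{Comparison with \citet{yang2026}.} Their analysis of PMRC uses six lemmas, with most of the work in their Lemmas~3 and~6. These compute moments of the age of a gradient in the momentum, expand $W_t-W_i$ into three sums, reorder a triple sum of residual gradients, and bound the residual noise accumulated over every time window. The outcome is a tracking bound that involves the average residual norm. It is substituted back into the descent bound, first for one stage and then for many. All of these steps are replaced here by the one-step Lemma~\ref{lem:main}. We retain, and prove where they are used, the elementary parts of their argument: normalizing the momentum, the matrix-sign inequality, the variance of a weighted noise sum, the orthogonality of the two updates, and the passage from squared to unsquared residuals.

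\subsection{Momentum and Potential Functions}
The sign inequality and the splitting of the momentum error into noise and staleness are standard for normalized momentum \citep{cutkosky2020} and Muon \citep{li2025}. For momentum SGD, \citet{liu2020} use a potential made of a virtual iterate and squared differences of consecutive iterates. \citet{defossez2022} instead pair each past sample with the true gradient at its own query point, a step that we borrow for SMRC.

Our potential comes from variance reduction. \citet{reddi2016} analyze nonconvex SVRG through the objective plus the squared distance to a snapshot. \citet{qian2021} do the same for loopless SVRG \citep{kovalev2020}, whose snapshot is refreshed at random, and the proof of Lemma~\ref{lem:main} adapts this calculation. PMRC has no snapshot, but \eqref{eq:phi} is the average of their potential over a fictitious one that equals $W_i$ with probability $\omega_{i,t}$. An exponentially weighted random past iterate and its variance also appear in \citet{zhang2024}. Our contribution is to observe that this potential handles momentum, residual noise and basis refreshes at once.

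\section{Notation and Assumptions}
We work in the setting of \citet{yang2026}, but number the iterations consecutively across stages.

\textbf{Notation.} The variable is $W\in\R^{m\times n}$, and $r\le m\le n$. We write $\ip{\cdot}{\cdot}$ for the trace inner product, and $\fro{\cdot}$, $\lVert\cdot\rVert_2$ and $\nuc{\cdot}$ for the Frobenius, spectral and nuclear norms. The iterations $1,\dots,N$ form $K$ consecutive stages of prescribed lengths $T_1,\dots,T_K$, and $s(t)$ is the first iteration of the stage containing $t$. The symbol $\E_t$ denotes expectation given the history before the stochastic gradient $G_t$ is drawn. We abbreviate expected time averages by
\[
\Av[X_t]=\frac1N\sum_{t=1}^N\E[X_t].
\]
Asymptotic notation refers to $N\to\infty$.

\begin{assumption}[Smoothness]\label{ass:1}\normalfont
The gradient $\nabla F$ is $L$-Lipschitz in the Frobenius norm, where $L>0$.
\end{assumption}

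\begin{assumption}[Lower boundedness]\normalfont
The gap $\Delta=F(W_1)-\inf F$ is finite.
\end{assumption}

\begin{assumption}[Stochastic gradients]\normalfont
The noise $\xi_t=G_t-\nabla F(W_t)$ satisfies $\E_t\xi_t=0$ and $\E_t\fro{\xi_t}^2\le\sigma^2$.
\end{assumption}

\begin{assumption}[Orthonormal basis]\label{ass:4}\normalfont
The basis $P_t\in\R^{m\times r}$ has orthonormal columns, is constant on each stage, and is determined before $G_{s(t)}$ is drawn.
\end{assumption}

We put $Q_t=I-P_tP_t^\top$. The two components of the true gradient are
\[
A_t=P_t^\top\nabla F(W_t),\qquad R_t=Q_t\nabla F(W_t).
\]

\section{Projected Muon with Residual Correction (PMRC)}
Algorithm~\ref{alg} restates the methods of \citet{yang2026}; their single-stage versions are the case $K=1$. For a compact SVD $M=U\Sigma V^\top$, the matrix sign is $\msign(M)=UV^\top$, with $\msign(0)=0$. We use only that $Z=\msign(M)$ satisfies $\lVert Z\rVert_2\le1$ and $\ip{M}{Z}=\nuc{M}$.

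\begin{algorithm}[ht]
\caption{PMRC and SMRC \citep{yang2026}}\label{alg}
\textbf{Input}: $W_1$, $\eta>0$, $\gamma>0$, $\beta\in(0,1)$, stage lengths $T_1,\dots,T_K$
\begin{algorithmic}[1]
\FOR{$t=1,\dots,N$}
\STATE If $t=s(t)$, choose the basis of the new stage and reset $M_{t-1}=0$
\STATE Draw $G_t$ and set $M_t=(1-\beta)M_{t-1}+\beta P_t^\top G_t$
\STATE Set $Z_t=\msign(M_t)$ for PMRC, or $Z_t=c_tM_t$ for SMRC (Section~\ref{sec:smrc})
\STATE Set $D_t=P_tZ_t+\gamma Q_tG_t$ and $W_{t+1}=W_t-\eta D_t$
\ENDFOR
\end{algorithmic}
\end{algorithm}

The main result is the following. Its complete proof consists of Appendices~\ref{app:pmrc} and~\ref{app:lem}.

\begin{thm}[Single-stage and multi-stage PMRC]\label{thm:pmrc}
Suppose that Assumptions~\ref{ass:1}--\ref{ass:4} hold and $L\eta\gamma\le1$. For every $0<\kappa\le1/(6\gamma)$, PMRC satisfies
\begin{equation}\label{eq:bound}
\begin{split}
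\Av\Big[\nuc{A_t}+\frac\gamma4\fro{R_t}^2\Big]\le{}&
\frac{\Delta}{\eta N}+2\sqrt r\,\sigma\Big(\sqrt\beta+2\sqrt{K/N}\Big)
+\frac{L\eta}{2}\big(r+\gamma^2\sigma^2\big)\\
&+\frac{4rL^2\eta^2}{\kappa\beta^2}+\frac\kappa2\big(3r+\beta\gamma^2\sigma^2\big).
\end{split}
\end{equation}
In particular, if $\beta=\Theta(N^{-1/2})$, $\eta=\Theta(N^{-3/4})$, $\gamma=\Theta(N^{1/4})$ and $K=O(\sqrt N)$, then
\begin{equation}\label{eq:rate}
\frac1N\sum_{t=1}^N\E\Big[\nuc{P_t^\top\nabla F(W_t)}+\fro{Q_t\nabla F(W_t)}\Big]=O(N^{-1/4}).
\end{equation}
\end{thm}

\begin{rem}\normalfont
Theorem~3 of \citet{yang2026} is the case $K=1$ of \eqref{eq:rate}, and their Theorem~4 is the case $K=T_1=\dots=T_K=\sqrt N$. The parameter $\kappa$ belongs to the analysis only.
\end{rem}

\begin{rem}\normalfont
The dependence on every parameter is also preserved. Write the second line of \eqref{eq:bound} as $x/\kappa+y\kappa$ and take $\kappa=\min\{1/(6\gamma),\sqrt{x/y}\}$. That line is then at most
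\[
6\gamma x+2\sqrt{xy}\le\frac{24rL^2\eta^2\gamma}{\beta^2}+\frac{5rL\eta}{\beta}+\frac{3\sqrt r\,L\eta\gamma\sigma}{\sqrt\beta}.
\]
The nonasymptotic bounds in Appendices~B.3 and~B.4 of \citet{yang2026} contain these three terms with coefficients $4$, $2$ and $2$. Their remaining terms are at least as large as the first line of \eqref{eq:bound}.
\end{rem}

\section{Subspace Momentum SGD with Residual Correction (SMRC)}\label{sec:smrc}
SMRC uses the momentum itself as the subspace direction. Between two stages, \citet{yang2026} subtract a further $\frac{1-\beta}{\beta}\eta P_tM_t$ from the iterate to keep their virtual sequence consistent. No gradient is drawn in between, so this boundary correction can be merged with the preceding step. Their method is therefore Algorithm~\ref{alg} with $c_t=1/\beta$ at the last iteration of each stage $k<K$, and $c_t=1$ otherwise.

\begin{thm}[Single-stage and multi-stage SMRC]\label{thm:smrc}
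Suppose that Assumptions~\ref{ass:1}--\ref{ass:4} hold, $\gamma\in(0,1]$, and the numbers $c_t\in[1,1/\beta]$ are deterministic. For any stage lengths, if $6L\eta\le\beta^2$, then SMRC satisfies
\begin{equation}\label{eq:smrc}
\min\{\beta,\gamma\}\,\Av\big[\fro{\nabla F(W_t)}^2\big]\le\frac{2\Delta}{\eta N}+\frac{12L\eta\sigma^2}{\beta^3}.
\end{equation}
In particular, for fixed $\beta$ and $\gamma$, the step size $\eta=\min\big\{\frac{\gamma}{2L},\frac{\gamma\beta}{2L(1-\beta)},\frac1{L\sqrt N}\big\}$ gives
\[
\frac1N\sum_{t=1}^N\E\fro{\nabla F(W_t)}=O(N^{-1/4}).
\]
\end{thm}

\begin{rem}\normalfont
The last assertion contains Theorems~1 and~2 of \citet{yang2026}. The choice $c_t\equiv1$ shows that the same rate holds without the boundary correction. For the corrected method, their proof gives a better dependence on the fixed parameter $\beta$ than \eqref{eq:smrc}, both in the bound and in the admissible step size.
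\end{rem}

\section{Conclusion}
The four convergence rates of \citet{yang2026} follow from one descent inequality, applied to a proximal regularization of the objective. The argument never expands the displacement between distant iterates, and it treats a basis refresh as a step at which the old weights shrink faster than usual.

\subsection*{AI use statement}
The proofs and text of this paper were produced by an AI system. They have not been formally verified.

\appendix

\section{Proofs of the Theorems}
Both proofs use the weights
\[
\omega_{i,t}=\frac{(1-\beta)^{t-i}}{\nu_t}\quad\text{for }s(t)\le i\le t,
\qquad\text{where}\quad\nu_t=\sum_{i=s(t)}^t(1-\beta)^{t-i}.
\]
All other weights, including every $\omega_{i,0}$, are zero. The weights are deterministic, and $\sum_i\omega_{i,t}=1$ for $t\ge1$. Define the normalized momentum $\tilde M_t$ and the staleness $\rho_t\ge0$ by
\[
\tilde M_t=\frac{M_t}{\beta\nu_t}=\sum_i\omega_{i,t}P_t^\top G_i,
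\qquad
\rho_t^2=\sum_i\omega_{i,t}\fro{W_t-W_i}^2.
\]
Since $\nabla F$ is Lipschitz, induction shows that $W_t$, $G_t$ and $D_t$ are square integrable, so all expectations below are finite. We need one lemma, which is proved in Appendix~\ref{app:lem}.

\begin{lem}\label{lem:main}
Let $W_{t+1}=W_t-\eta D_t$, where $D_t$ is square integrable and is determined once $G_t$ is drawn. For every $\kappa>0$,
\[
\Av\Big[\ip{\nabla F(W_t)}{D_t}+\frac{\kappa\beta^2}{4\eta^2}\rho_t^2\Big]
\le\frac{\Delta}{\eta N}
+\Av\Big[\kappa\fro{\E_tD_t}^2+\frac{L\eta+\kappa\beta}{2}\fro{D_t}^2\Big].
\]
\end{lem}

The lemma controls the staleness at the price of a factor $\kappa$ on the conditional mean of the step, but only $\kappa\beta/2$ on its noise. This extra factor $\beta$ is the cancellation that PMRC requires.

\subsection{Proof of Theorem~\ref{thm:pmrc}}\label{app:pmrc}
We estimate the terms in Lemma~\ref{lem:main}. The two parts of $D_t$ lie in orthogonal subspaces that are known before $G_t$ is drawn. Moreover, $\fro{Z_t}^2\le r$ and $\E_t[Q_tG_t]=R_t$. Hence
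\begin{equation}\label{eq:moments}
\begin{gathered}
\E_t\ip{\nabla F(W_t)}{D_t}=\E_t\ip{A_t}{Z_t}+\gamma\fro{R_t}^2,\\
\fro{\E_tD_t}^2\le r+\gamma^2\fro{R_t}^2,\qquad
\E_t\fro{D_t}^2\le r+\gamma^2\fro{R_t}^2+\gamma^2\sigma^2.
\end{gathered}
\end{equation}

Let $\bar\xi_t=\sum_i\omega_{i,t}\xi_i$. Smoothness and Jensen's inequality give $\fro{\tilde M_t-A_t}\le L\rho_t+\fro{\bar\xi_t}$. Since $\ip{\tilde M_t}{Z_t}=\nuc{\tilde M_t}$, $\lVert Z_t\rVert_2\le1$, and $\nuc{\cdot}\le\sqrt r\fro{\cdot}$ on $\R^{r\times n}$, we have
\begin{equation}\label{eq:sign}
\begin{split}
\ip{A_t}{Z_t}&\ge\nuc{\tilde M_t}-\nuc{\tilde M_t-A_t}\ge\nuc{A_t}-2\nuc{\tilde M_t-A_t}\\
&\ge\nuc{A_t}-2\sqrt r\,L\rho_t-2\sqrt r\,\fro{\bar\xi_t}.
\end{split}
\end{equation}

Insert \eqref{eq:moments} and \eqref{eq:sign} into Lemma~\ref{lem:main}. The staleness drops out, because $2\sqrt r\,L\rho_t\le\frac{\kappa\beta^2}{4\eta^2}\rho_t^2+\frac{4rL^2\eta^2}{\kappa\beta^2}$. Using $\beta\le1$, we are left with
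\begin{equation}\label{eq:almost}
\begin{split}
\Av\big[\nuc{A_t}+\gamma\fro{R_t}^2\big]\le{}&
\frac{\Delta}{\eta N}+2\sqrt r\,\Av\big[\fro{\bar\xi_t}\big]+\frac{4rL^2\eta^2}{\kappa\beta^2}\\
&+\frac{L\eta+3\kappa}{2}\Big(r+\gamma^2\Av\big[\fro{R_t}^2\big]\Big)
+\frac{L\eta+\kappa\beta}{2}\gamma^2\sigma^2.
\end{split}
\end{equation}
As $L\eta\gamma\le1$ and $\kappa\gamma\le1/6$, the coefficient of $\Av[\fro{R_t}^2]$ on the right is at most $3\gamma/4$. We move this term to the left.

For the noise, let $\tau_t=t-s(t)+1$. The geometric sum $\nu_t$ has $\tau_t$ terms, each at least $(1-\beta)^{\tau_t}$, so $1=\beta\nu_t+(1-\beta)^{\tau_t}\le(\beta+1/\tau_t)\nu_t$. The $\xi_i$ are martingale differences and $\omega_{i,t}\le1/\nu_t$, whence
\[
\E\fro{\bar\xi_t}^2\le\sigma^2\sum_i\omega_{i,t}^2\le\frac{\sigma^2}{\nu_t}\le\sigma^2\Big(\beta+\frac1{\tau_t}\Big).
\]
Since $\sum_t\tau_t^{-1/2}\le2\sum_k\sqrt{T_k}\le2\sqrt{KN}$, we get $\Av[\fro{\bar\xi_t}]\le\sigma(\sqrt\beta+2\sqrt{K/N})$. This turns \eqref{eq:almost} into \eqref{eq:bound}.

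Finally, take $\kappa=1/(6\gamma)$ and use $\fro{R_t}\le\frac\gamma4\fro{R_t}^2+\frac1\gamma$. Under the stated scalings, $1/\gamma$ and every term on the right of \eqref{eq:bound} are $O(N^{-1/4})$, which proves \eqref{eq:rate}. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:smrc}}
Here $Z_t=\theta_t\tilde M_t$, where the deterministic factor $\theta_t=c_t\beta\nu_t$ satisfies $\theta_t\le1/\beta$ and $\theta_t\omega_{t,t}\ge\beta$. Put
\[
X_t=\theta_t\sum_i\omega_{i,t}\fro{A_i}^2+\gamma\fro{R_t}^2,\qquad
H_t=\theta_t^2\sum_i\omega_{i,t}\fro{P_i^\top G_i}^2+\gamma^2\fro{Q_tG_t}^2.
\]
Note that $P_i=P_t$ whenever $\omega_{i,t}\ne0$. Keeping only the term $i=t$, applying Jensen's inequality, and using the variance bound give, respectively,
\begin{equation}\label{eq:XH}
X_t\ge\min\{\beta,\gamma\}\fro{\nabla F(W_t)}^2,\qquad
\fro{D_t}^2\le H_t,\qquad
\E H_t\le\frac{\E X_t}{\beta}+\frac{2\sigma^2}{\beta^2}.
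\end{equation}
Since $\E\ip{A_i}{P_i^\top G_i}=\E\fro{A_i}^2$, smoothness and the Cauchy--Schwarz inequality yield
\[
\E\ip{\nabla F(W_t)}{D_t}
=\E\Big[X_t+\theta_t\sum_i\omega_{i,t}\ip{A_t-A_i}{P_i^\top G_i}\Big]
\ge\E\big[X_t-L\rho_t\sqrt{H_t}\big].
\]
Apply Lemma~\ref{lem:main} with $\kappa=L\eta/\beta$. The staleness again drops out, because $L\rho_t\sqrt{H_t}\le\frac{L\beta}{4\eta}\rho_t^2+\frac{L\eta}{\beta}H_t$. With $\E\fro{\E_tD_t}^2\le\E\fro{D_t}^2$ and \eqref{eq:XH}, we obtain
\[
\Av[X_t]\le\frac{\Delta}{\eta N}+\frac{3L\eta}{\beta}\Av[H_t]
\le\frac{\Delta}{\eta N}+\frac{3L\eta}{\beta^2}\Av[X_t]+\frac{6L\eta\sigma^2}{\beta^3}.
\]
If $6L\eta\le\beta^2$, rearranging proves \eqref{eq:smrc}. The stated step size is $\Theta(N^{-1/2})$ and meets this condition once $N\ge36/\beta^4$. The right side of \eqref{eq:smrc} is then $O(N^{-1/2})$, and Jensen's inequality gives the rate. \hfill$\square$

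\section{Proof of the Supporting Lemma}\label{app:lem}
Define $\Phi_t$ by \eqref{eq:phi} with $\mu=\kappa\beta/\eta$, so that $\Phi_0=F$ and $\Phi_t\ge F$.

We first update the weights. For $i<t$ we have $\omega_{i,t}\le(1-\beta)\omega_{i,t-1}$: the left side is zero if $t$ starts a stage, and $\nu_t\ge\nu_{t-1}$ otherwise. Hence $(1+\beta)\omega_{i,t}\le\omega_{i,t-1}$. The term $i=t$ of \eqref{eq:phi} vanishes at $W=W_t$, so
\begin{equation}\label{eq:forget}
\Phi_t(W_t)\le\Phi_{t-1}(W_t)-\frac{\mu\beta}{2}\rho_t^2.
\end{equation}

We then update the iterate. The function $\Phi_t$ is $(L+\mu)$-smooth. The matrix
\[
\nabla\Phi_t(W_t)-\nabla F(W_t)=\mu\sum_i\omega_{i,t}(W_t-W_i)
\]
has Frobenius norm at most $\mu\rho_t$ and is known before $G_t$ is drawn. The descent inequality for $\Phi_t$ therefore gives
\begin{equation}\label{eq:step}
\E_t\Phi_t(W_{t+1})\le\Phi_t(W_t)-\eta\,\E_t\ip{\nabla F(W_t)}{D_t}
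+\eta\mu\rho_t\fro{\E_tD_t}+\frac{(L+\mu)\eta^2}{2}\E_t\fro{D_t}^2.
\end{equation}

Add \eqref{eq:forget} and \eqref{eq:step}, use $\eta\mu\rho_t\fro{\E_tD_t}\le\frac{\mu\beta}{4}\rho_t^2+\eta\kappa\fro{\E_tD_t}^2$, take expectations and divide by $\eta$:
\[
\begin{split}
\E\Big[\ip{\nabla F(W_t)}{D_t}+\frac{\kappa\beta^2}{4\eta^2}\rho_t^2\Big]
\le{}&\frac{\E\Phi_{t-1}(W_t)-\E\Phi_t(W_{t+1})}{\eta}\\
&+\E\Big[\kappa\fro{\E_tD_t}^2+\frac{L\eta+\kappa\beta}{2}\fro{D_t}^2\Big].
\end{split}
\]
Average over $t=1,\dots,N$. The differences of the potential sum to $F(W_1)-\E\Phi_N(W_{N+1})\le\Delta$, which proves Lemma~\ref{lem:main}. \hfill$\square$

\end{document}
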